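# THE LIMITING SINGULAR PART OF BURG ENTROPY ESTIMATES FOR DENSITIES ON A BOX

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension $d\ge3$, maximizing the Burg entropy subject to finitely many moments may require a measure with a singular part. We ask whether this part dies out when more and more moments of one fixed density are given. It does if the density is positive almost everywhere. For power moments of total degree at most $n$, and densities on a box satisfying Szegő-type conditions, we find its weak-star limit along even and along odd $n$. The limit is the excess of the density over a critical density given by a lattice Green's function. For the uniform density on a small cube of side $2a$ inside a fixed domain, the limit has mass at least $1-C/\log(1/a)$, and the singular part consists, up to vanishing mass, of order $n^d$ atoms. The same holds for the Fourier moments $|k|_1\le n$ of a narrow ideal low-pass spectrum, and for the Fourier moments $|k|_\infty\le n$ of certain $C^\infty$ densities.

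**Key words.** Burg entropy, moment problem, singular measure, duality, Szegő asymptotics, lattice Green's function, spectral estimation

**AMS subject classifications.** primary 90C25, 44A60; secondary 41A63, 32A35, 94A17

## 1. Introduction: Condensation and the number of moments

Let $\rho$ be an absolutely continuous probability measure with compact support $S\subset\mathbb R^d$, and let $f$ be a probability density with respect to $\rho$. Write $\Pi_n$ for the real polynomials of total degree at most $n$. The Burg estimate of $f$ from its moments is the solution of

$$
\text{maximize }\int\log g\,d\rho\quad\text{subject to }\int qg\,d\rho=\int qf\,d\rho\ \ (q\in\Pi_n),\quad 0\le g\in L_1(\rho). \tag{1.1}
$$

In spectral estimation $S$ is the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with normalized Lebesgue measure $m$, and the test functions are trigonometric polynomials.

The trigonometric problem has a solution when $d\le2$ [17], [9]. Nityananda and Narayan [12] found that on $\mathbb T^3$ it may not. If the three first cosine moments equal $\alpha$, and $\alpha$ exceeds a critical value $\bar\alpha\approx.34$, part of the mass condenses at a point. Borwein and Lewis [5] made this rigorous and general. Once measures are admitted there is always a solution $p_n^{-1}\rho+\nu_n$, where $p_n$ is a nonnegative polynomial and $\nu_n$ is carried by its zeros. The critical value comes from the lattice integral

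$$
W(b_1,\dots,b_d):=\int_{\mathbb T^d}\frac{dm(\theta)}{\sum_j b_j(1-\cos\theta_j)}, \tag{1.2}
$$

which is finite for $d\ge3$ and positive $b_j$.

That example uses only four moments, and one might attribute the point mass to a shortage of data. We therefore ask: *if $f$ is fixed and $n\to\infty$, how much of the mass stays in $\nu_n$?*

The theory for a fixed set of moments has been developed further in [8] and [14], and entropies that exclude a singular part are proposed in [18]. As for growing $n$, weak-star convergence of the whole estimate is classical [4], but it does not distinguish the two parts. Lewis [10] proved weak convergence of $p_n$ to $1/f$ for continuous positive densities on an interval. Recently Bal, Ma, Zhang, and Zhang [3] analysed the Burg estimate for smooth positive densities on $\mathbb T^d$, and showed that for $d\ge3$ it fails to exist for some moment arrays near theirs. We know of no earlier example of a fixed density whose singular mass does not tend to zero.

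If $f>0$ almost everywhere then $\nu_n(S)\to0$ (Proposition 2.3). Suppose instead that $f$ vanishes off the box $Q=[-1,1]^d$. The dual problem rewards $p_n$ for being large off $Q$. The fastest growth is that of the Chebyshev polynomials $T_n(x_j)$, and each $j$ is best somewhere, so all of them must appear in $p_n$. Inside $Q$ their sum is a fine lattice of copies of the denominator in (1.2), and each cell of that lattice behaves like the four-moment example.

We prove this for $d\ge3$ under the Box Condition of §2. Along each parity of $n$, Theorem 4.4 gives strong asymptotics for $p_n$ in terms of analytic amplitudes $F_1,\dots,F_d$ that solve a limiting convex program. Theorem 5.2 then shows that

$$
\nu_n\to\bigl(f-W(|F_1|,\dots,|F_d|)\bigr)^+\rho|_Q\quad\text{weak-star}. \tag{1.3}
$$

For the uniform density on a small cube inside a fixed domain, this limit has nearly all of the mass. Corollary 6.3 also transfers the result to Fourier moments. For example, there is a $C^\infty$ density on $\mathbb T^3$ whose extended Burg estimates from the coefficients $|k|_\infty\le n$ put more than 99 percent of their mass into atoms for every large $n$.

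Theorem 4.4 is a several-variable relative of the asymptotics of Szegő and Widom [16]. Nonnegative polynomials no longer factor, so we argue variationally, using two-scale convergence in the sense of Nguetseng and Allaire [2]. Section 3 constructs the spaces of amplitudes, §4 treats the dual problem, and §5 the singular part. The last section contains the applications, an exactly solvable case, and two examples showing that a small support alone does not cause condensation.

## 2. Preliminaries

Throughout, $d\ge3$ and $\mu:=f\rho$. We use the following case of [5, Cor. 3.6 and Thm. 4.1]. The constraint qualifications hold because $\Pi_n$ contains the constants and its nonzero members vanish only on null sets (see $(PCQ_3)$ there). The same statement holds for trigonometric moments.

**THEOREM 2.1.** *The functional $\int p\,d\mu-\int\log p\,d\rho$ has a unique minimizer $p_n$ among the members of $\Pi_n$ that are nonnegative on $S$. There is a measure $\nu_n\ge0$, carried by the zeros of $p_n$ in $S$, such that $\mu_n:=p_n^{-1}\rho+\nu_n$ agrees with $\mu$ on $\Pi_n$. Such measures $\mu_n$ are exactly the solutions of the extended problem, and (1.1) has a solution if and only if $\nu_n=0$.*

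The measure $\nu_n$ need not be unique, and our results hold for every choice. Moment matching and the Weierstrass theorem give

$$
\int p_n\,d\mu=1,\qquad \nu_n(S)=1-\int p_n^{-1}d\rho,\qquad \mu_n\to\mu\ \text{ weak-star}. \tag{2.2}
$$

The next argument adapts a device from the proofs of Rakhmanov's theorem in [11] and [13].

**PROPOSITION 2.3.** *For every $n$ we have $\nu_n(S)\le1-(\int\sqrt f\,d\rho)^2$. If $f>0$ almost everywhere, then $\nu_n(S)\to0$.*

*Proof.* By (2.2) and Cauchy–Schwarz, $(\int g\sqrt f\,d\rho)^2\le\int g^2p_n^{-1}d\rho$. Taking $g=1$ gives the first claim. Any weak-star cluster point of $p_n^{-1}\rho$ has the form $h\rho$ with $h\le f$. It satisfies $(\int g\sqrt f\,d\rho)^2\le\int g^2h\,d\rho$ for continuous $g$, and hence for bounded measurable $g$. Take $g=\min\{M,f^{-1/2}\}$ and let $M\to\infty$. Then $1\le\int h/f\,d\rho$, so $h=f$. □

From now on $Q=[-1,1]^d\subset S$ and $f=0$ off $Q$. Any parallelepiped can be brought to this position by an affine map, which preserves $\Pi_n$. Through $x=\cos t:=(\cos t_1,\dots,\cos t_d)$ we identify functions on $Q$ with functions on $\mathbb T^d$ that are even in each variable. Define such functions $r$ and $w$ by

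$$
\int_Qg\,d\rho=\int gr\,dm,\qquad w:=fr .
$$

For example, if $\rho$ is normalized Lebesgue measure then $r$ is a multiple of $\prod_j|\sin t_j|$. Put

$$
\Delta_j(x):=|x_j|-\max\{1,|x_i|\ (i\ne j)\},\qquad \Omega_j:=\{x\in S\mid\Delta_j>0\},\qquad S_j:=\{x\in S\mid\Delta_j\ge0\}.
$$

The sets $Q,\Omega_1,\dots,\Omega_d$ partition $S$ up to a null set.

**BOX CONDITION.** *There are constants $\gamma\in(0,1)$ and $C_0$ with the following properties.*

(i) *The function $r$ is bounded, and $C_0^{-1}\prod_jw_j(t_j)\le w(t)\le C_0\prod_jw_j(t_j)$, where each $w_j$ is even and integrable and $|\sin t|^\gamma\log w_j(t)$ is essentially bounded below.*

(ii) *For each $j$, $\rho(\Omega_j)>0$ and $\int_{\Omega_j}\Delta_j^{-\gamma}d\rho<\infty$.*

This holds, for instance, if $\rho$ is normalized Lebesgue measure, $Q\subset\operatorname{int}S$, and $f$ lies between positive constants on $Q$. It also allows $f$ to vanish to infinite order on $\partial Q$. **We assume it in §§3–5.** It implies that $r$ and $w$ are positive almost everywhere, and that $\log f$ is $\rho$-integrable on $Q$.

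## 3. Spaces of analytic amplitudes

For $y\in\mathbb C$ let $z(y)$ be a root of $z+z^{-1}=2y$ with $|z|\le1$, so that $T_k(y)=\frac12(z^k+z^{-k})$. For $y\in[-1,1]$ either root may be used. Fix $j$, and write $x'=(x_i)_{i\ne j}$. Let $\mathcal A_j$ be the algebra of finite sums

$$
G(z,x')=\sum_{k\ge0}z^kg_k(x'),\qquad g_k\text{ a real polynomial of degree at most }k .
$$

We regard $G$ as a function on $\mathbb T^d$ by setting $z=e^{it_j}$ and $x'=\cos t'$, and as a function on $S_j$ by setting $z=z(x_j)$. Since $\mathcal A_j$ contains $z$, $zx_i$ and $zx_j=(1+z^2)/2$, it contains $z^np$ for every $p\in\Pi_n$. Let $H_j$ be its closure in the norm $\|G\|:=\int|G|w\,dm$. Members of $H_j$ have moduli that are even in each variable.

Let $D_i$ be the outer function with modulus $w_i$ and $D_i(0)>0$. It has real coefficients. Put $D(t):=\prod_iD_i(e^{it_i})$. For $F\in H_j$ the spectrum of $FD$ lies in

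$$
\Gamma_j:=\Bigl\{k\in\mathbb Z^d\Bigm| k_j\ge\sum_{i\ne j}k_i^-\Bigr\}.
$$

Finally, let $\tau(z,x'):=|z|\max_{i\ne j}|z(x_i)|^{-1}$ and $U:=\{\tau<1\}\subset\mathbb C^d$. In the proofs of this section we take $j=1$.

**LEMMA 3.1.** *For $G\in\mathcal A_j$ we have $|G|\le K(\tau)\|G\|$ on $U$, where $K(\tau):=\exp(C(1-\tau)^{-\gamma})$ and $C$ depends only on $\gamma$, $C_0$ and the $w_i$.*

*Proof.* On the circle $\log w_i\ge-C\operatorname{Re}(1-z^2)^{-\gamma}$, so $\log|D_i(z)|\ge-C(1-|z|)^{-\gamma}$ in the disc.

Let $(z_1,x')\in U$ with $z_1\ne0$. Let $\tau$ denote the value at this point, and put $s:=|z_1|\tau^{-1/2}\le\tau^{1/2}$. Each $x_i$ lies inside the ellipse $\{|z(y)|=s\}$. By the maximum principle it suffices to bound $G$ when $x_i=\frac12(z_i+z_i^{-1})$ with $|z_i|=s$ for $i>1$.

The Laurent coefficients of $G\prod_iD_i(z_i)$ are bounded by $C_0\|G\|$ and vanish off $\Gamma_1$. For $k\in\Gamma_1$,

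$$
\prod_i|z_i|^{k_i}=\tau^{k_1/2}s^{k_1+\dots+k_d}\le\tau^{(k_1+\sum_{i>1}k_i^+)/2}\le\tau^{|k|_1/4}.
$$

Summing gives $|G\prod_i D_i|\le C(1-\tau)^{-d}\|G\|$. Now divide by $\prod_i|D_i|$. □

Thus each $F\in H_j$ defines a holomorphic function $\sum_kz^kg_k(x')$ on $U$, with $\deg g_k\le k$, and hence a real function on $\Omega_j$. Since $S$ is bounded, $1-\tau\ge c\Delta_j$ on $\Omega_j$. Consequently $\log K(\tau)$ is $\rho$-integrable there.

**LEMMA 3.2.** *Let $(F_n)$ be bounded in $H_j$, let $F\in L_1(w\,dm)$, and suppose each Fourier coefficient of $F_nD$ converges to that of $FD$. Then $F\in H_j$, and $F_n\to F$ locally uniformly on $U$.*

*Proof.* Put $D':=D/D_1$. For $G\in L_1(w\,dm)$ let $c_k[G]$ be the $k$th Fourier coefficient of $GD_1$ in the variable $t_1$. The map $c_k$ is continuous into $L_1(|D'|\,dm)$. For $G$ in $\mathcal A_1$, and hence for $G$ in $H_1$, the function $c_k[G]$ is a real polynomial in $x'$ of degree at most $k$ (zero if $k<0$). It is also the $k$th Taylor coefficient of $D_1(z)G(z,x')$.

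By hypothesis the Fourier coefficients of $c_k[F_n]D'$ converge to those of $c_k[F]D'$. By finite dimensionality, $c_k[F]$ is a polynomial of the same kind and $c_k[F_n]\to c_k[F]$.

The Fejér means $G_N$ of $FD_1$ in $t_1$ therefore lie in $\mathcal A_1$. Since $|D'|$ does not depend on $t_1$, they satisfy $\|G_N/D_1-F\|\to0$. By Beurling's theorem [6, Chap. 7] there are real polynomials $u$ with $uD_1\to1$ in $L_1(\mathbb T)$. Hence $G_N/D_1\in H_1$, and so $F\in H_1$. Convergence of the Taylor coefficients, together with Lemma 3.1 and Montel's theorem, gives the last assertion. □

Part (i) of the next lemma is a form of the known fact that the unit ball of $H^1$ is closed under convergence in measure; compare [7].

**LEMMA 3.3.** *Let $(F_n)$ be bounded in $L_1(w\,dm)$, with each $F_nD$ having spectrum in $\Gamma_j$.*

(i) *If $m(B_n)\to1$ and $1_{B_n}F_n\to F$ weakly in $L_1(w\,dm)$, then each Fourier coefficient of $F_nD$ converges to that of $FD$.*

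(ii) *If $F_n\in H_j$ and $\int\log^-|F_n|\,dm\to\infty$ (infinite values allowed), then $F_n\to0$ locally uniformly on $U$.*

*Proof.* The automorphism $z_1=\zeta_1\cdots\zeta_d$, $z_i=\zeta_i$ $(i>1)$ of the torus turns $\Psi_n:=F_nD$ into a bounded sequence in the Hardy space $H^1$ of the polydisc. We use two facts about a member $\Psi$ of that space [15, Chap. 3]. Its dilates converge in $L_1$ to its boundary function, and $\log|\Psi|$ is at most the Poisson integral of its boundary values.

(i) It suffices to argue along a subsequence. We may assume that $\sum_n(1-m(B_n))<\infty$ and that $\Psi_n$ converges locally uniformly to some $\Psi\in H^1$. By Mazur's lemma and the Borel–Cantelli lemma, there are convex combinations $\Phi_n$ of $\Psi_n,\Psi_{n+1},\dots$ converging almost everywhere to $FD$. They are bounded in $L_1$, so $\int|\Phi_n-FD|^{1/2}dm\to0$. By subharmonicity, for $s<1$,

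$$
\int|\Phi_n(s\zeta)-\Phi_l(s\zeta)|^{1/2}dm\le\int|\Phi_n-\Phi_l|^{1/2}dm .
$$

Let $l\to\infty$, then $s\to1$, then $n\to\infty$. It follows that $FD$ is the boundary function of $\Psi$, which proves (i).

(ii) The integrals $\int\log^+|\Psi_n|\,dm$ are bounded, while $\int\log^-|\Psi_n|\,dm\to\infty$. The Poisson bound gives $\Psi_n\to0$ locally uniformly in the polydisc. Now apply Lemma 3.2 with $F=0$. □

Fix a parity $\varepsilon\in\{0,1\}$ and put $\sigma_j(x):=(\operatorname{sgn}x_j)^\varepsilon$. We shall need polynomial approximations that respect a sign condition up to the boundary of $\Omega_j$.

**LEMMA 3.4.** *Suppose $F\in H_j$ and $\sigma_jF\ge0$ on $\Omega_j$. For every $\eta>0$ there is $G\in\mathcal A_j$ with $\|G-F\|<\eta$ and $\sigma_jG>-\eta$ on $S_j$.*

*Proof.* Fix $\beta\in(\gamma,1)$. For $\delta>0$ the function $\chi(\zeta):=\exp(-\delta(1-\zeta)^{-\beta})$ is continuous on the closed disc, with $|\chi|\le1$ and $\chi(1)=0$. Writing $z_i=z(x_i)$, define on $\{\tau\le1\}$

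$$
u:=\chi(z^2)\prod_{i>1}\chi(z^2z_i^2)\,\chi(z^2z_i^{-2}).
$$

If $\chi$ is replaced by a real polynomial $\sum c_a\zeta^a$, the $i$th factor becomes $\sum_{a,b}c_ac_bz^{2(a+b)}T_{2|a-b|}(x_i)$, which lies in $\mathcal A_1$. So $u$ is a uniform limit of members of $\mathcal A_1$, simultaneously on $\mathbb T^d$ and on $S_1$.

On $S_1$ we have $0\le u\le\chi(\tau^2)$. Hence $u=0$ on $S_1\setminus\Omega_1$, and $M:=\sup_{\Omega_1}uK(\tau)$ is finite. On $\mathbb T^d$ we have $|u|\le1$, and $u\to1$ almost everywhere as $\delta\to0$.

Choose $\delta$ with $\|uF-F\|<\eta/3$, and then $G_0\in\mathcal A_1$ with $(1+M)\|G_0-F\|<\eta/3$. Then $\|uG_0-F\|<2\eta/3$, and $\sigma_1uG_0>-\eta/3$ on $S_1$ by Lemma 3.1. Finally replace $u$ by a sufficiently close member of $\mathcal A_1$. □

## 4. The limiting dual problem

In this section and the next, $n\to\infty$ through integers of parity $\varepsilon$. Call $(A,F)=(A,F_1,\dots,F_d)$ *admissible* if

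$$
A\in L_1(\mu),\qquad F_j\in H_j,\qquad A\ge\sum_j|F_j|\ \text{ a.e. on }\mathbb T^d,\qquad \sigma_jF_j\ge0\ \text{ on }\Omega_j .
$$

Its *profile* is the nonnegative function

$$
P(t,\theta):=A(t)+\sum_j\operatorname{Re}\bigl(F_j(t)e^{-i\theta_j}\bigr)\qquad(t,\theta\in\mathbb T^d). \tag{4.1}
$$

The limiting problem is to minimize, over admissible $(A,F)$,

$$
J(A,F):=\iint\bigl(fP-\log(fP)\bigr)\,r\,dm(t)\,dm(\theta)-\sum_j\int_{\Omega_j}\log|F_j|\,d\rho. \tag{4.2}
$$

By Lemma 3.1, $J$ takes values in $(-\infty,+\infty]$. It is finite at $A=d+1$, $F_j=z^\varepsilon$. The objective in Theorem 2.1 differs by a finite constant from

$$
J_n(p):=\int_Q\bigl(fp-\log(fp)\bigr)d\rho-\sum_j\int_{\Omega_j}\log|2z(x_j)^np|\,d\rho .
$$

**LEMMA 4.3.** $\limsup_nJ_n(p_n)\le\inf J$.

*Proof.* Suppose first that $A$ is a polynomial and $G_j=\sum_kz^kg_{jk}\in\mathcal A_j$, with $A>\sum_j|G_j|$ on $\mathbb T^d$ and $\sigma_jG_j>0$ on $S_j$. Write $z_j=z(x_j)$. For large $n$ define $q_n:=A+\sum_jR_j\in\Pi_n$, where

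$$
R_j:=\sum_kg_{jk}(x')T_{n-k}(x_j)=\tfrac12\bigl[z_j^{-n}G_j(z_j,x')+z_j^nG_j(z_j^{-1},x')\bigr].
$$

On $Q$ we have $q_n(\cos t)=P(t,nt)>0$, where $P$ is the profile of $(A,G)$.

We must check positivity on the rest of $S$. By compactness there are $c,\eta>0$ such that, for $x\in S$:

(a) $\sigma_iG_i(z_i,x')\ge c$ whenever $|x_i|\ge\max\{1,|x|_\infty-\eta\}$;

(b) if $|x|_\infty\le1+\eta$, then $A(x)\ge\sum_i|G_i(z_i,x')|$, and $\sigma_iG_i(z_i^{-1},x')\ge0$ whenever $|x_i|\ge1$.

Let $|x_j|=|x|_\infty>1$. Suppose $|x|_\infty\le1+\eta$. Then $A$ dominates the sum of the $|R_i|$ with $|x_i|\le1$, the other $R_i$ are positive, and $R_j\ge\frac c2|z_j|^{-n}$.

Suppose instead that $|x|_\infty>1+\eta$. Then $R_i\ge\frac c2|z_i|^{-n}-C$ whenever $|x_i|\ge|x_j|-\eta$. The remaining $R_i$, and all bounded terms, are uniformly $O(\lambda^n|z_j|^{-n})$ for some $\lambda<1$.

In both cases $|z_j|^nq_n\ge c/4$ for large $n$, uniformly in $x$. Moreover $2z_j^nq_n\to G_j$ boundedly on $\Omega_j$. Dominated convergence on the $\Omega_j$, and equidistribution of $(t,nt)$ on $\mathbb T^d\times\mathbb T^d$, now give $J_n(p_n)\le J_n(q_n)\to J(A,G)$.

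Now let $(A,F)$ be admissible, with profile $P$, and let $\delta>0$. Since $|z|$ is bounded below on $S_j$, Lemma 3.4 gives $G_j^l\in\mathcal A_j$ converging in norm to $F_j+\delta z^\varepsilon$, with $\sigma_jG_j^l\ge\frac\delta2|z|^\varepsilon$ on $S_j$. Choose continuous $B^l\ge0$ on $Q$ converging in $L_1(\mu)$ to the nonnegative function $A+d\delta-\sum_j|F_j+\delta z^\varepsilon|$. Choose polynomials $A^l$ with

$$
0\le A^l-\Bigl(\sum_j|G_j^l|+B^l+\delta\Bigr)\le1/l\quad\text{on }Q .
$$

The first part applies to each $(A^l,G^l)$. Their profiles are at least $\delta$, and converge in $L_1(w\,dm\,dm)$ to a function that is at least $P$. Fatou's lemma, applied to the logarithms, gives $\liminf_lJ(A^l,G^l)\le J(A,F)+(d+1)\delta$. Let $\delta\to0$. □

**THEOREM 4.4 (strong asymptotics).** *Suppose the Box Condition holds, and fix the parity of $n$. Then $J$ has a unique minimizer $(A,F)$. If $P$ is its profile, then*

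$$
\int|p_n(\cos t)-P(t,nt)|\,w\,dm\to0,\qquad 2z(x_j)^np_n(x)\to F_j(x)\quad(x\in\Omega_j).
$$

*Furthermore $\int A\,d\mu=1$, and each $F_j$ is nonzero almost everywhere on $\mathbb T^d$.*

*Proof.* The profile determines $(A,F)$, so strict convexity allows at most one minimizer. We may therefore pass to subsequences freely.

A bounded sequence in $L_1$ has a subsequence that becomes uniformly integrable after the removal of sets whose measures tend to zero (the Kadec–Pełczyński splitting lemma [1, §5.2]). By (2.2) we may thus choose $B_n\subset Q$ with $\mu(B_n)\to1$ and $1_{B_n}p_n$ uniformly integrable in $L_1(\mu)$. On the torus $m(B_n)\to1$. We may also assume that, for each $l\in\mathbb Z^d$,

$$
1_{B_n}p_ne^{inl\cdot t}\to a_l\quad\text{weakly in }L_1(w\,dm).
$$

Put $A:=a_0$ and $F_j:=2a_{e_j}$, where $e_j$ is the $j$th unit vector. Lemmas 3.3(i) and 3.2, applied to $2z^np_n\in\mathcal A_j$, show that $F_j\in H_j$ and that $2z^np_n\to F_j$ on $\Omega_j$. In particular $\sigma_jF_j\ge0$ there.

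Next suppose $l\ge0$, $|l|_1\ge2$ and $l_j\ge1$. The spectrum of $p_ne^{inl\cdot t}D$ lies in

$$
\Gamma_j+n(l-e_j)\subset\Gamma_j\cap\Bigl\{k\Bigm|\sum_ik_i\ge n\Bigr\}.
$$

By Lemma 3.3(i), $a_l=0$. By evenness the same holds for every $l$ with $|l|_1\ge2$. Hence $\sum_la_l(t)e^{-il\cdot\theta}$ is the function $P$ of (4.1).

It follows that, for every bounded $\psi(t,\theta)$ that is measurable in $t$ and continuous in $\theta$,

$$
\int_{B_n}p_n\,\psi(t,nt)\,w\,dm\to\iint P\psi\,w\,dm\,dm,\qquad \int_{B_n}\psi(t,nt)\,r\,dm\to\iint\psi\,r\,dm\,dm. \tag{4.5}
$$

Indeed, this is clear when $\psi$ is a trigonometric polynomial in $\theta$. In general, the Fejér means $\psi^N$ in $\theta$ satisfy $\sup_\theta|\psi^N-\psi|\to0$ boundedly for each $t$, and uniform integrability controls the error. Taking $\psi\ge0$ shows that $P\ge0$. So $(A,F)$ is admissible.

Put $\varphi(y):=y-1-\log y\ge0$ and $\ell(y,\psi):=y(1-\psi)+1+\log\psi$. Then

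$$
y-\log y=\ell(y,\psi)+\varphi(\psi y).
$$

Let $\psi_M(t,\theta)$ be $1/(fP)$ truncated to $[1/M,M]$. It maximizes $\ell(fP,\cdot)$ over that interval, so $\ell(fP,\psi_M)$ increases from $1$ to $fP-\log(fP)$ as $M$ runs from $1$ to $\infty$.

We now bound $J_n(p_n)$ from below. On $B_n$ use the identity with $y=fp_n$ and $\psi=\psi_M(t,nt)$, followed by (4.5). On $Q\setminus B_n$ use $y-\log y\ge y/2$. On $\Omega_j$ use Fatou's lemma, with the bound $|2z^np_n|\le2K(\tau)$. Together with Lemma 4.3 this gives

$$
\begin{aligned}
\inf J\ \ge\ &\iint\ell(fP,\psi_M)\,r\,dm\,dm-\sum_j\int_{\Omega_j}\log|F_j|\,d\rho\\
&+\limsup_n\Bigl[\int_{B_n}\varphi\bigl(\psi_M(t,nt)fp_n\bigr)\,r\,dm+\frac12\int_{Q\setminus B_n}p_n\,d\mu\Bigr].
\end{aligned}
$$

As $M\to\infty$ the first line on the right increases to $J(A,F)$. Thus $(A,F)$ is the minimizer, and the second line tends to zero.

Consequently $\int_{Q\setminus B_n}p_n\,d\mu\to0$. So $(p_n)$ is uniformly integrable and $\int A\,d\mu=1$. By (4.5), the set where $fP(t,nt)\notin[1/M,M]$ has asymptotically small $r\,dm$-measure when $M$ is large. The term involving $\varphi$ therefore shows that $p_n/P(t,nt)\to1$ in measure. Since $P\le2A$, convergence in $L_1(w\,dm)$ follows.

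Finally, $J(A,F)<\infty$ and $\rho(\Omega_j)>0$, so $F_j$ does not vanish identically on $U$. Lemma 3.3(ii), applied to a constant sequence, shows that $\log^-|F_j|$ is integrable. □

## 5. The singular part

Let $(A,F)$ and $P$ be as in Theorem 4.4, and define $h(t):=\int P(t,\theta)^{-1}dm(\theta)$.

**LEMMA 5.1.** *Almost everywhere, $h=\min\{f,W(|F_1|,\dots,|F_d|)\}$.*

*Proof.* Put $b_j:=|F_j(t)|>0$. For $\alpha\ge\sum_jb_j$ consider the strictly convex function

$$
\alpha\mapsto f(t)\alpha-\int\log\Bigl(\alpha-\sum_jb_j\cos\theta_j\Bigr)dm(\theta).
$$

Its derivative is $f(t)-\int(\alpha-\sum_jb_j\cos\theta_j)^{-1}dm$. The last integral decreases from $W(b)$ to zero, so at the minimizer $\alpha^*(t)$ it equals $\min\{f(t),W(b)\}$. Also $\alpha^*\le\sum_jb_j+1/f$, which is $\mu$-integrable. Thus $(\alpha^*,F)$ is admissible, and optimality forces $A=\alpha^*$. □

**THEOREM 5.2 (condensation).** *Suppose $d\ge3$ and the Box Condition holds, and fix the parity of $n$.*

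(i) *In the weak-star topology, $p_n^{-1}\rho\to h\rho|_Q$ and*

$$
\nu_n\to\bigl(f-W(|F_1|,\dots,|F_d|)\bigr)^+\rho|_Q .
$$

(ii) *There are sets $Z_n$ of at most $(2n)^d$ points with $\nu_n(S\setminus Z_n)\to0$. On the other hand, $\nu_n(Z_n')\to0$ for any sets $Z_n'$ of $o(n^d)$ points.*

*Proof.* Theorem 4.4 does not by itself control $1/p_n$, which might concentrate without producing any singular part. We exclude this by examining cells of side $2\pi/n$.

Let $V_\eta:=\{t\mid\min_i|\sin t_i|\ge\eta\}$. By (2.2), $\limsup_n\mu_n(S\setminus\cos V_\eta)\to0$ as $\eta\to0$. So we may fix $\eta$, put $V:=V_\eta$, and study the measures on $\cos V_{2\eta}$. Let $R:=[-\pi,\pi)^d$. For $t\in V$, large $n$, and a measure $\lambda$ on $S$, put

$$
C_n(t):=\cos(t+R/n),\qquad \langle\lambda\rangle_n(t):=(n/2)^d\lambda(C_n(t)).
$$

A point of $\cos V_{2\eta}$ lies in $C_n(t)$ for a set of $t\in V$ of measure $(2/n)^d$. Hence, for continuous $\phi$ supported in $\cos V_{2\eta}$, and uniformly over $\lambda\ge0$ of mass at most one,

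$$
\int\phi\,d\lambda=\int_V\phi\,\langle\lambda\rangle_n\,dm+o(1). \tag{5.3}
$$

*Step 1: the functions $\langle\mu_n\rangle_n$ are uniformly integrable on $V$.* Let $N:=\lfloor n/2d\rfloor$ and $\mathcal D(y):=\sum_{|k|\le N}e^{iky}$. The formula

$$
k_t(\cos s):=\prod_i\frac{\bigl(\mathcal D(s_i-t_i)+\mathcal D(s_i+t_i)\bigr)^2}{2N+1}
$$

defines a member of $\Pi_n$. It is a square, and hence nonnegative on $S$. For $s\in t+R/n$ we have $\mathcal D(s_i-t_i)\ge N$ and $\mathcal D(s_i+t_i)=O(1)$. So $k_t\ge cn^d$ on $C_n(t)$, and

$$
\langle\mu_n\rangle_n(t)\le C\int k_t\,d\mu_n=C\int k_t\,d\mu .
$$

By evenness of $w$, the last integral is at most $4^d$ times a Fejér mean of $w$ at $t$. These means converge in $L_1$, which proves the claim.

*Step 2: convergence of derivatives.* Put

$$
u_{n,t}(y):=p_n(\cos(t+y/n)),\qquad E_n(t):=\|u_{n,t}-P(t,nt+\cdot)\|_{C^2(2R)} .
$$

We claim that $\int_VE_n\,dm\to0$. For cubes $Q_1\Subset Q_2$ and $q\in\Pi_n$ we have the interior Bernstein inequality

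$$
\|\partial^\alpha q\|_{L_1(Q_1)}\le Cn^{|\alpha|}\|q\|_{L_1(Q_2)} .
$$

It follows by rescaling and applying the $L_1$ Bernstein inequality for trigonometric polynomials to $q(\cos s)\sin s$, one variable at a time. Now $w$ is bounded below on $V_{\eta/4}$. The embedding $W^{d+2,1}(2R)\subset C^2(2R)$ and Fubini's theorem therefore give

$$
\int_V\|q(\cos(t+\cdot/n))\|_{C^2(2R)}\,dm(t)\le C\int|q|\,d\mu\qquad(q\in\Pi_n). \tag{5.4}
$$

Choose a polynomial $A'$ and $G_j\in\mathcal A_j$ with $\|A-A'\|+\sum_j\|F_j-G_j\|<\delta$. Form $P'$ as in (4.1) and $q_n$ as in Lemma 4.3; no positivity is needed here. Then $q_n(\cos(t+y/n))=P'(t+y/n,nt+y)$, which is within $O(1/n)$ of $P'(t,nt+y)$ in $C^2(2R)$. Apply (5.4) to $p_n-q_n$ and use Theorem 4.4. This gives $\limsup_n\int_VE_n\,dm\le C\delta$, with $C$ independent of $\delta$.

*Step 3: the absolutely continuous mass of a cell.* Pass to a subsequence along which $E_n\to0$ almost everywhere. Fix a Lebesgue point $t$ of $r$ at which $E_n(t)\to0$ and every $F_j(t)\ne0$.

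The minima of $P(t,nt+\cdot)$ form a translate of $2\pi\mathbb Z^d$. At most $2^d$ of the closed unit balls about them meet $R$, and these lie in $2R$. On each such ball the Hessian of $P(t,nt+\cdot)$ is at least $\cos(1)\min_j|F_j(t)|$ times the identity. Hence, for large $n$, the function $u_{n,t}$ is uniformly strongly convex there. Being nonnegative, it satisfies $u_{n,t}(y)\ge c|y-y^*|^2$, where $y^*$ is its minimizer over the ball. On the rest of $R$ it is at least $c$. Here $c>0$ depends on $t$ but not on $n$.

Thus $u_{n,t}$ has at most $2^d$ zeros in $R$. Since $d\ge3$, the functions $1/u_{n,t}$ are also bounded in $L_{5/4}(R)$. The same is true of $1/P(t,nt+\cdot)$, and the difference tends to zero in measure, hence in $L_1(R)$. As $r$ is bounded,

$$
\langle p_n^{-1}\rho\rangle_n(t)=\frac1{(2\pi)^d}\int_R\frac{r(t+y/n)}{u_{n,t}(y)}\,dy\to r(t)h(t).
$$

By Step 1 this convergence holds in $L_1(V)$, and then along the whole sequence. Part (i) follows from (5.3), (2.2) and Lemma 5.1.

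*Step 4: atoms.* Call $t\in V$ *bad* if $p_n$ has more than $2^d$ zeros in $C_n(t)$. By Step 3 the bad set has measure tending to zero. By Step 1 the integral of $\langle\mu_n\rangle_n$ over it tends to zero as well.

Averaging over translates of the grid $(2\pi/n)\mathbb Z^d$, we find a translate whose bad cells have total $\mu_n$-mass $o(1)$. The cells of this translate with centres in $V$ cover $\cos V_{2\eta}$. Those that are not bad contain at most $2^dn^d$ zeros of $p_n$, and we take these as $Z_n$. Letting $\eta\to0$ slowly gives the first claim of (ii).

For the second claim, the set of $t\in V$ whose cell meets $Z_n'$ has measure $o(1)$. The integral of $\langle\mu_n\rangle_n$ over this set bounds $\mu_n(Z_n'\cap\cos V_{2\eta})$, and it tends to zero by Step 1. □

## 6. Small boxes, Fourier moments, and examples

It remains to show that the limit in Theorem 5.2 can be large. Let $\Lambda_j$ be the set of $x\in S$ with $|x_j|\ge4\max\{1,|x_i|\ (i\ne j)\}$. When $\varepsilon=1$ we require in addition that $-x\in S$.

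**THEOREM 6.1.** *Suppose $d\ge3$, the Box Condition holds with bounded $w_j$, and $\rho(\Lambda_j)\ge c_0>0$ for each $j$. Then, along integers of parity $\varepsilon$,*

$$
\lim_n\nu_n(S)\ge1-\frac{C}{\log(1/\rho(Q))},
$$

*where $C$ depends only on $d$, $c_0$, $C_0$ and $w_1,\dots,w_d$.*

*Proof.* Fix $j$, and replace $(A,F_j)$ by $(A+s,F_j+sz^\varepsilon)$ with $s>0$. This preserves admissibility and does not decrease the profile. Optimality therefore gives

$$
\int_{\Omega_j}\log\bigl(1+s|z|^\varepsilon/|F_j|\bigr)d\rho\le s .
$$

Letting $s\to0$ yields $\int_{\Omega_j}|z|^\varepsilon/|F_j|\,d\rho\le1$. So there is $x\in\Lambda_j$ with $|F_j(x)|\ge c_0|z|^\varepsilon$. At this point $\tau\le1/2$.

Expand $F_j=\sum_k\sum_{|l|_1\le k}a_{kl}z^kT_l(x')$ on $U$, where $T_l$ is a product of Chebyshev polynomials. Since $\|F_j\|\le\int A\,d\mu=1$, Lemma 3.1 and Cauchy's estimate on $|z|=3/4$ give $|a_{kl}|\le C(4/3)^k$. At $x$ we have $|T_l(x')|\le(\tau/|z|)^{|l|_1}$. We claim that

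$$
\sum_{k,l}|a_{kl}|\,2^{-k}\ge c_0/4. \tag{6.2}
$$

This is immediate if $\varepsilon=0$. If $\varepsilon=1$, the sign condition gives $|F_j(x)-F_j(-x)|\ge c_0|z|$. The terms with $|l|_1=k$ cancel in this difference. It is therefore at most $2|z|\sum_{k\ge1,l}|a_{kl}|\tau^{k-1}$, and (6.2) follows again.

The space $H_j$ depends only on the $w_i$, as does its norm up to the factor $C_0$. By dominated convergence, no bounded sequence in $H_j$ satisfying (6.2) tends to zero locally uniformly on $U$. Lemma 3.3(ii) now gives $\int\log^-|F_j|\,dm\le C$, with $C$ depending only on the stated data.

Hence, for $\delta<1$, the set where $\min_j|F_j|<\delta$ has $m$-measure at most $C/\log(1/\delta)$. On that set use $hr\le w\le C$, and elsewhere use $h\le W(1,\dots,1)/\delta$. This gives

$$
\int_Qh\,d\rho\le\frac{C}{\log(1/\delta)}+\frac{C\rho(Q)}\delta .
$$

Take $\delta=\rho(Q)^{1/2}$ and apply Theorem 5.2. □

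**COROLLARY 6.3.** *Let $d\ge3$, and consider the following problems, indexed by a small $a>0$.*

(a) *The set $S$ is the closure of a bounded open set, $\rho$ is normalized Lebesgue measure, and the moments are those of total degree at most $n$. The density is uniform on the cube of side $2a$ centred at a fixed interior point.*

(b) *The space is $(\mathbb T^d,m)$, and the moments are the Fourier coefficients with $|k|_1\le n$. The density is uniform on $[-a,a]^d$.*

(c) *The space is $(\mathbb T^d,m)$, and the moments are the Fourier coefficients with $|k|_\infty\le n$. The density is the $C^\infty$ function (6.4) below.*

*In each case $\liminf_n\nu_n(S)\ge1-C/\log(1/a)$, with $C$ independent of $a$. For fixed $a$, all but $o(1)$ of this mass lies on $O(n^d)$ points, and any $o(n^d)$ points carry only $o(1)$ of it. In particular, for each sufficiently small $a$ there is no maximum entropy density for any large $n$.*

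*Proof.* (a) Rescale the cube to $Q$. Then $w$ is a fixed multiple of $\prod_j|\sin t_j|$, and $\rho(Q)=O(a^d)$. Each $\Lambda_j$ contains a fixed proportion of the image of a fixed ball about the centre. Theorems 6.1 and 5.2 apply to both parities.

In (b) and (c) the data are invariant under a finite group, so the unique dual solution is invariant too. We give an invariant map $s\mapsto x$ from $\mathbb T^d$ to $\mathbb R^d$, at most $2^dd!$ to one, that identifies the invariant test functions with $\Pi_n$. Let $\rho$ be the image of $m$. The dual solutions then correspond, and the image of any singular part is a singular part for the algebraic problem. So it suffices to check the hypotheses for that problem.

In both cases the map is analytic with Jacobian not identically zero, so $\rho$ is absolutely continuous. Part (i) of the Box Condition will hold for every $\gamma$. On $\Omega_j$, the function $\Delta_j$ is the modulus of one of the nonzero trigonometric polynomials $x_j\pm1$, $x_j\pm x_i$. Small negative powers of these are integrable, so the integral in part (ii) is finite for small $\gamma$.

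(b) Use the group of sign changes, and put

$$
x_j:=\frac{2(1-\cos s_j)}{1-\cos a}-1 .
$$

The image is $[-1,L]^d$ with $L=4/(1-\cos a)-1$, and $r=\prod_j\bigl((1-\cos t_j)/(L-\cos t_j)\bigr)^{1/2}$. So we may take $w_j=|\sin(t/2)|$, with $C_0$ independent of $a$. Since $x_j>1$ on $\Omega_j$, the limiting problems for the two parities coincide, and we may use $\varepsilon=0$. For small $a$, the set $\Lambda_j$ contains the image of $\{\pi/2\le|s_j|\le\pi,\ |s_i|\le1/2\ (i\ne j)\}$.

(c) Use the group of signed permutations. The invariant test functions are the symmetric polynomials in $\cos s_1,\dots,\cos s_d$ of degree at most $n$ in each variable. These are exactly the polynomials of total degree at most $n$ in the elementary symmetric functions $\xi_1(s),\dots,\xi_d(s)$ of the cosines.

Fix $s^0$ with $0<s_1^0<\dots<s_d^0<\pi$, and put $x:=(\xi(s)-\xi(s^0))/a$. Let $g(y):=\exp(-\log^2(1-y^2))$ for $|y|<1$, and $g(y):=0$ otherwise. This function is $C^\infty$. With a normalizing constant $c_a$, the density is

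$$
f(s):=c_a\prod_jg(x_j(s)). \tag{6.4}
$$

The map $\xi$ is a local diffeomorphism at each preimage of $\xi(s^0)$. So the image of $m$ under $\xi$ has a smooth positive density on a fixed ball about that point. We may therefore take $w_j=g(\cos t)|\sin t|$, with $C_0$ independent of $a$, and finish as in (a). □

**Examples.** We first give a case in which the limiting problem can be solved exactly. Put $W_d:=W(1/d,\dots,1/d)$, and let $0<\eta\le1/(2W_d)$. Let $\omega$ be the arcsine law on $[-1,1]$, and $\lambda$ the uniform law on $[4d,5d]$. Take

$$
\rho:=\eta\,\omega^{\otimes d}+\frac{1-\eta}d\sum_j\omega^{\otimes(j-1)}\otimes\lambda\otimes\omega^{\otimes(d-j)},
$$

so that $r=\eta$. Define $f:=w/\eta$ on $Q$, where

$$
w:=1+(1-\eta)\sum_j\bigl(\kappa(t_j)-1\bigr),\qquad \kappa(t):=\int\frac{1-z(y)^2}{|e^{it}-z(y)|^2}\,d\lambda(y).
$$

Since $\kappa\ge1-1/(2d)$, we have $w\ge1/2\ge W_dr$, and the Box Condition holds. Poisson's formula gives

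$$
\int G\,(w-r)\,dm=d\int_{\Omega_j}G\,d\rho
$$

for each $G=z^kg_k(x')$ in $\mathcal A_j$, and hence for all $G\in H_j$.

Consider $A^0=1$ and $F_j^0=1/d$, with profile $P^0=1+\frac1d\sum_j\cos\theta_j$. Any admissible $(A,F)$ satisfies $\int(P/P^0)\,dm(\theta)=W_dA-(W_d-1)\sum_j\operatorname{Re}F_j$. Applying $\log y\le y-1$ to $P/P^0$ and to $F_j/F_j^0$, we obtain

$$
J(A,F)-J(A^0,F^0)\ge\int\Bigl(A-\sum_j\operatorname{Re}F_j\Bigr)(w-W_dr)\,dm\ge0 .
$$

So $(A^0,F^0)$ is the minimizer for both parities. Theorems 4.4 and 5.2 give

$$
\Bigl\|p_n-1-\frac1d\sum_jT_n(x_j)\Bigr\|_{L_1(\mu)}\to0,\qquad \nu_n(S)\to1-W_d\,\rho(Q).
$$

For $d=3$ the constant is $W_3=1/(1-\bar\alpha)\approx1.516$, with $\bar\alpha$ the critical value in [5, (5.10)]. Here $(\int\sqrt f\,d\rho)^2\ge\eta/2$. So the lower bound on the absolutely continuous mass in Proposition 2.3 is attained in the limit to within the factor $2W_d$.

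The next two examples show that the geometry matters. Take the low-pass density of Corollary 6.3(b), but use the coefficients $|k|_\infty\le n$. The product of the one-dimensional Burg estimates matches all these moments, and its reciprocal is a test function. It is therefore optimal, and $\nu_n=0$ for every $n$. Thus, along an increasing sequence of frequency sets that alternates between cubes and octahedra, the singular mass of this one density oscillates between zero and nearly one.

Now let $S$ be a ball with normalized Lebesgue measure, let $f$ be any radial density, and use $\Pi_n$. By uniqueness $p_n$ is radial. It cannot vanish on a sphere in $S$, because $1/p_n$ is integrable. So $\nu_n$ is carried by the centre, and $\nu_n(S)\to0$ by (2.2). Inside the same domain, then, the uniform density on a small concentric ball has limiting singular mass zero, while that on a small cube has limiting singular mass near one.

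We have not determined whether the logarithmic rate in Theorem 6.1 is sharp, nor whether the limit (1.3) is nonzero for the uniform density on every box in the interior of $S$.
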